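# VARIANCE CONSTRAINED MARKOV DECISION PROCESS IN A CHANGING ENVIRONMENT

Claude

*Autonomous unpublished manuscript*

**Abstract** We maximize the long-run mean reward of a finite Markov decision process under a bound on the long-run variance of the one-period reward, when an adversary may change the transition law at every step. The law at each state ranges over its own compact convex set, and every stationary model is assumed to be unichain. The attainable mean-variance pairs are determined exactly by a formula in the values of a one-parameter family of ordinary games. Although the constraint is not convex, an optimal policy need only control the squared deviation from one fixed number. One deterministic schedule of rare changes is a worst environment for all policies and all bounds. If the sample mean must stay in an interval, two fixed numbers suffice and one may not. When the uncertainty is given by a finite list of laws for each state and action, deciding whether a pair is attainable is $\Sigma_2^p$-complete.

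## 1. Introduction

A risk averse decision maker who operates a Markov decision process (MDP) for a long time wants a large mean reward per period and a small variance. Kawai and Katoh [7] maximize the steady-state mean of a unichain MDP under a bound on the steady-state variance. The feasible region is not convex, yet they solve the problem by a parametric MDP and obtain an optimal mixture of two pure policies. Filar, Kallenberg and Lee [5], Sobel [13] and Brázdil et al. [2] study related trade-offs. Xia and Ma [19] search over a *pseudo mean* $y$, using the fact that the variance is the minimum over $y$ of the mean square deviation from $y$. All these works take the transition law to be fixed. A variance bound obtained in this way may be lost when the law drifts, since drift is itself a source of variance.

Protection against a changing law is the subject of robust MDPs; see Iyengar [6] and Wiesemann, Kuhn and Rustem [18]. For several average criteria at once, the basic tool is the approachability theory of Blackwell [1], which Shimkin and Shwartz [12] and Milman [10] carry over to stochastic games. Its criterion is explicit for convex target sets. For a nonconvex target in a repeated game, Spinat [14] shows that some subset must satisfy Blackwell's condition, but this does not identify the subset. Chatterjee and Doyen [4] solve perfect-information stochastic games with several linear constraints, whereas Velner [17] shows that Boolean combinations of such constraints lead to undecidability. Latha et al. [8] consider robust MDPs with the variance of the whole return, which is a different quantity from ours. To our knowledge, the robust form of the problem in [7] has not been solved.

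We solve it here under the unichain assumption, for uncertainty sets that are compact, convex and chosen separately for each state. Let $F(z)$ be the value of the ordinary average cost game with cost $(r-z)^2$, where $r$ is the reward. The least variance that can be guaranteed together with a mean of at least $\mu$ is

$$(1.1)\qquad V^*(\mu)=\min_{y\ge\mu}\Big[(y-\mu)^2+\sup_{z\ge y}\{F(z)-(z-\mu)^2\}\Big].$$

Attaining (1.1) is an application of Blackwell's method with a fixed pseudo mean $y$. The main point is the converse: nothing is gained by adapting $y$ to the environment. We construct one deterministic schedule of laws that holds every policy to (1.1), even a policy that knows the schedule in advance. No constant law can do this in general.

Sections 2 and 3 introduce the model and the parametric game, and Section 4 proves (1.1). Section 5 solves the sample path problem with bounds on both sides of the mean. Section 6 determines the computational complexity. Section 7 gives two examples. The multichain case is not treated.

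## 2. Markov decision process with a changing law

Let $I=\{0,1,\dots,m\}$ be the set of states, $K_i$ the finite set of actions at state $i$, and $R$ a finite set of real reward values. A *law at $i$* is an array $p_i=(p_i^k(j,r))$ that gives, for each $k\in K_i$, a joint distribution of the next state $j$ and the reward $r$. For each $i$ we are given a nonempty compact convex set $\mathcal P_i$ of laws. An element of $\mathcal P=\prod_i\mathcal P_i$ is called a *kernel*.

At time $t=0,1,\dots$ the process is in state $s_t$. The decision maker chooses a distribution on $K_{s_t}$, and simultaneously nature chooses a law in $\mathcal P_{s_t}$. The action, the next state and the reward $r_t$ are then drawn. A *policy* of the decision maker and a *strategy* of nature may depend on the entire past. If $\mathcal P_i$ is a product over the actions, nature in effect sees the action before choosing. The initial state is arbitrary. Throughout we assume:

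**(U)** Every pure stationary policy and every kernel determine a Markov chain with exactly one recurrent class, which may be periodic.

The model of [7] is covered by taking $\mathcal P$ to be a single kernel. Put

$$(2.1)\qquad g_T=\frac1T\sum_{t<T}r_t,\qquad G_T=\frac1T\sum_{t<T}r_t^2,\qquad v_T=G_T-g_T^2 .$$

A policy *secures* $(\mu,V)$ if, against every strategy of nature, almost surely

$$(2.2)\qquad \liminf_{T\to\infty} g_T\ge\mu,\qquad \limsup_{T\to\infty} v_T\le V .$$

It *secures $(\mu,V)$ in expectation* if, against every strategy, (2.2) holds with $Eg_T$ and $EG_T-(Eg_T)^2$ in place of $g_T$ and $v_T$. For a stationary policy and a constant kernel, both versions give the steady-state mean and variance. Given $V$, our problem is to find the largest $\mu$ for which $(\mu,V)$ can be secured.

We write

$$Q_T(y)=G_T-2yg_T+y^2=v_T+(g_T-y)^2 .$$

For all $y,z,\mu$ we have the identity

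$$(2.3)\qquad Q_T(y)-2(z-y)(g_T-\mu)=Q_T(z)+(y-\mu)^2-(z-\mu)^2 .$$

Thus a Lagrange multiplier for the mean constraint acts by moving the pseudo mean from $y$ up to $z$.

## 3. Parametric game

We first record the optimality equation for a scalar cost. The proof is the standard vanishing discount argument. In this section $\|\cdot\|$ is the maximum norm.

**Lemma 1.** There is a constant $H$ with the following property. For each $c:R\to\mathbb R$ there are a number $\gamma(c)$, a vector $h$ with $\|h\|\le H\|c\|$, a randomized stationary policy $d^c$ and a kernel $p^c$ such that, for all $i\in I$, $p_i\in\mathcal P_i$ and $k'\in K_i$,

$$(3.1)\qquad \sum_{k,j,r}d_i^c(k)\,p_i^k(j,r)\{c(r)+h_j\}\ \le\ \gamma(c)+h_i\ \le\ \sum_{j,r}(p^c)_i^{k'}(j,r)\{c(r)+h_j\}.$$

*Proof:* Let $P$ be the transition matrix of a randomized stationary policy and a kernel. Two disjoint closed sets of $P$ would also be closed under a pure policy, so $P$ has one recurrent class.

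Define $Aw=w-Pw+w_0\mathbf 1$. If $Aw=0$, multiplication by the stationary distribution gives $w_0=0$. Then $Pw=w$, so $w$ is constant and hence zero. Thus $A$ is invertible, and by compactness $\|A^{-1}\|\le H/2$ for a constant $H$.

For $\beta<1$, the discounted minimax operator of Shapley [11] is a contraction. At its fixed point $u$, the minimax theorem gives a saddle point in each state. Let $P$ and $\bar c$ be the resulting transition matrix and expected cost, and let $w=A^{-1}\bar c$. Then

$$u=\frac{w_0}{1-\beta}\mathbf 1+h^\beta,\qquad h^\beta=w-(1-\beta)\sum_{t\ge0}\beta^tP^{t+1}w,\qquad \|h^\beta\|\le H\|c\| .$$

The saddle point inequalities are (3.1) with $w_0+h_i^\beta$ in the middle and $\beta h_j^\beta$ in the sums. Let $\beta\to1$ along a subsequence on which $w_0$, $h^\beta$ and the saddle points converge. ∎

Let $\mathcal F_t$ be the history up to the arrival at $s_t$. If $d^c$ is used at the times $N\le t<T$, then, whatever nature does,

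$$(3.2)\qquad E\Big[\sum_{N\le t<T}c(r_t)\,\Big|\,\mathcal F_N\Big]\le (T-N)\gamma(c)+2H\|c\| .$$

If nature uses $p^c$ at these times, then, whatever the policy is,

$$(3.3)\qquad \sum_{N\le t<T}c(r_t)\ge (T-N)\gamma(c)-2H\|c\|+M_T^c-M_N^c .$$

Here $M^c$ is the martingale whose increment at time $t$ is $c(r_t)+h_{s_{t+1}}$ minus its conditional expectation given $\mathcal F_t$. The increments are bounded, so $M_T^c/T\to0$ almost surely.

Hence $\gamma(c)$ is the value of the average cost game. In particular it is positively homogeneous, commutes with the addition of constants, and satisfies $|\gamma(c)-\gamma(c')|\le\|c-c'\|$.

For $c(r)=(r-z)^2$ we write $F(z)=\gamma(c)$ and $p(z)=p^c$. The function $F$ is continuous and nonnegative, and it tends to infinity with $|z|$. For $z>0$ this cost is equivalent to the parametric cost $\theta r^2-r$ of [7], with $\theta=1/(2z)$. Define

$$(3.4)\qquad \Psi_\mu(y)=(y-\mu)^2+\sup_{z\ge y}\{F(z)-(z-\mu)^2\}.$$

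Writing $z=y+\lambda$ with $\lambda\ge0$ shows that $\Psi$ is lower semicontinuous in $(\mu,y)$. Also $\Psi_\mu(y)\ge F(y)$. Therefore the minimum $V^*(\mu)=\min_{y\ge\mu}\Psi_\mu(y)$ exists in $[0,\infty]$.

For a kernel $p$, let $X_p$ be the set of pairs $(g,G)$ of steady-state mean and mean square of the randomized stationary policies. It is a linear image of the polytope of state-action frequencies. Put

$$\phi_p(\mu,y)=\min\{G-2yg+y^2:\ (g,G)\in X_p,\ g\ge\mu\},$$

with $\min\emptyset=\infty$. We say that the uncertainty is *given by lists* if each $\mathcal P_i$ is the product, over $k\in K_i$, of the convex hulls of finite lists of distributions.

**Lemma 2.** We have $\Psi_\mu(y)=\sup_{p\in\mathcal P}\phi_p(\mu,y)$. If the uncertainty is given by lists, it suffices to take kernels formed from members of the lists.

*Proof:* By Lemma 1,

$$F(z)=\max_p\min_{X_p}(G-2zg+z^2).$$

In the case of lists, the right inequality in (3.1) is preserved when each distribution of $p^c$ is replaced by a list member that maximizes the right side. So the maximum is attained at a kernel formed from list members. Linear programming duality and (2.3) give

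$$\phi_p(\mu,y)=\sup_{z\ge y}\Big\{\min_{X_p}(G-2zg+z^2)+(y-\mu)^2-(z-\mu)^2\Big\}.$$

Take the supremum over $p$. ∎

## 4. Variance constrained problem

We begin with the decision maker. Call a half-plane $\{(g,G):e_1g+e_2G\le\alpha\}$ *enforceable* if $\gamma(e_1r+e_2r^2)\le\alpha$. The next lemma is Blackwell's theorem [1] in a Markovian form similar to that of [12].

**Lemma 3.** Let $B\subset\mathbb R^2$ be nonempty and closed. Suppose that for every $x\notin B$ and every point $b\in B$ nearest to $x$, the half-plane $\{x':\langle x-b,x'-b\rangle\le0\}$ is enforceable. Then some policy makes the distance from $x_T=(g_T,G_T)$ to $B$ tend to zero almost surely against every strategy.

*Proof:* Let $T_l=l(l+1)/2$ for $l\ge1$. At time $T_l$, choose $b\in B$ nearest to $x_{T_l}$ and put $e=x_{T_l}-b$. Use $d^c$ with $c(r)=e_1r+e_2r^2$ until time $T_{l+1}$. The vectors $b$ and $e$ are uniformly bounded.

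Put $D_l=T_l^2\operatorname{dist}(x_{T_l},B)^2$, and let $S$ be the sum of $(r_t,r_t^2)-b$ over this block. Then

$$D_{l+1}\le|T_le+S|^2=D_l+2T_l\langle e,S\rangle+|S|^2 .$$

By the hypothesis and (3.2), the conditional expectation of $\langle e,S\rangle$ is bounded above by a constant. Hence $E[D_{l+1}\mid\mathcal F_{T_l}]\le D_l+Cl^2$ for some constant $C$. It follows that $D_l/l^4+C\sum_{j\ge l}j^{-2}$ is a nonnegative supermartingale with expectation $O(1/l)$, so it tends to zero almost surely. Within a block, $x_T$ moves by $O(1/l)$. ∎

**Lemma 4.** If $\Psi_\mu(y)\le V$, then every supporting half-plane of

$$W=\{(g,G):\ g\ge\mu,\ \ G-2yg+y^2\le V\}$$

is enforceable, and some policy secures $(\mu,V)$ in both senses.

*Proof:* The supporting half-planes are $g\ge\mu$ and

$$G-2yg+y^2-2(z-y)(g-\mu)\le V,\qquad z\ge y .$$

The latter are enforceable by (2.3) and (3.4). Dividing by $2(z-y)$ and letting $z\to\infty$ gives $\gamma(-r)\le-\mu$, so the former is enforceable too.

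Lemma 3 with $B=W$ now gives $\liminf g_T\ge\mu$ and $\limsup Q_T(y)\le V$ almost surely. By Fatou's lemma the same inequalities hold for the expectations. Finally, $v_T\le Q_T(y)$ and $EG_T-(Eg_T)^2\le EQ_T(y)$. ∎

We turn to nature. Fix any integers $0=N_0<N_1<\cdots$ with $N_l/N_{l+1}\to0$. In *phase* $l$, that is, at the times $N_l\le t<N_{l+1}$, nature uses the kernel $p(z_l)$. The parameter $z_l$ is rational and is chosen by time $N_l$. By (3.3), almost surely, for every rational $z$,

$$(4.1)\qquad Q_T(z)\ge\frac{N_l}{T}Q_{N_l}(z)+\Big(1-\frac{N_l}{T}\Big)F(z)-o(1),\qquad N_l\le T\le N_{l+1}.$$

Here $l\to\infty$ through the phases with $z_l=z$, and the error is uniform in $T$. If the $z_l$ are deterministic, taking expectations in (3.3) shows that the sequence $(Eg_T,EG_T)$ also satisfies (4.1).

The next two lemmas are deterministic. They concern any bounded sequence $(g_T,G_T)$ that satisfies (2.2) and (4.1), with $\min R\le g_T\le\max R$ and $g_{T+1}-g_T\to0$.

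Fix $\varepsilon>0$. A *witness* for $y$ is a rational $z\ge y$ such that

$$F(z)+(y-\mu)^2-(z-\mu)^2>V+3\varepsilon .$$

By continuity, a witness exists whenever $\Psi_\mu(y)>V+3\varepsilon$. We say that the sequence is *trapped below $y$* at time $T$ if

$$g_T\le y,\qquad Q_T(y)\ge V+\varepsilon .$$

In the $(g,G)$-plane, the variance constraint keeps the sequence asymptotically under the parabola $G=V+g^2$. A trapped point lies above the tangent at $g=y$ and to the left of the point of contact. We show that a witness prevents it from passing that point.

**Lemma 5.** Let $y\ge\mu$ and let $z$ be a witness for $y$. For every sufficiently late phase with parameter $z$, running from time $N$ to time $N'$, the following hold.

(a) $Q_{N'}(y)\ge V+2\varepsilon$ and $|g_{N'}-y|\ge\sqrt\varepsilon$.

(b) If the sequence is trapped below $y$ at time $N$, then $g_{N'}\le y-\sqrt\varepsilon$.

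*Proof:* Put $L_T=Q_T(y)-2(z-y)(g_T-\mu)$. By (2.3) and (4.1),

$$(4.2)\qquad L_T\ge\frac NT L_N+\Big(1-\frac NT\Big)(V+3\varepsilon)-o(1),\qquad N\le T\le N' .$$

Since $N/N'\to0$, we get $L_{N'}\ge V+3\varepsilon-o(1)$. Since $g_{N'}\ge\mu-o(1)$ and $z\ge y$, also $Q_{N'}(y)\ge V+3\varepsilon-o(1)$. Together with $v_{N'}\le V+o(1)$, this proves (a).

For (b), put $\kappa=2(z-y)(y-\mu)\ge0$. Being trapped gives $L_N\ge V+\varepsilon-\kappa$. By (4.2),

$$(4.3)\qquad L_T\ge V+\varepsilon-\kappa-o(1)$$

throughout the phase. Suppose that $g_{N'}\ge y$. As $g_N\le y$, some time $T$ in the phase has $g_T=y+o(1)$. At that time

$$L_T=v_T-\kappa+o(1)\le V-\kappa+o(1),$$

contrary to (4.3). Thus $g_{N'}<y$, and (a) completes the proof. ∎

**Lemma 6.** Suppose that $y_0\ge\mu$ and $\Psi_\mu>V+3\varepsilon$ on $[\mu,y_0]$. Then there is a finite word of rationals, depending only on the model and on $\mu,V,\varepsilon,y_0$, with the following property. At the start of any sufficiently late run of consecutive phases whose parameters spell this word, the sequence is not trapped below $y_0$.

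*Proof:* On $[\mu,y_0]$ the functions $Q_T$ have a common Lipschitz constant $C>0$ that depends only on $R,\mu,y_0$. Choose $y_0>y_1>\dots>y_n=\mu$ with gaps at most $\min(\sqrt\varepsilon,\varepsilon/C)$. The word consists of witnesses for $y_0,\dots,y_n$, in this order.

Suppose the sequence is trapped below $y_j$ when the phase for $y_j$ starts. By Lemma 5, at its end $g\le y_j-\sqrt\varepsilon$ and $Q(y_j)\ge V+2\varepsilon$. If $j<n$, the sequence is therefore trapped below $y_{j+1}$. By induction, a run that starts trapped below $y_0$ ends with $g\le\mu-\sqrt\varepsilon$. By (2.2), this is impossible at late times. ∎

Now let $z_0,z_1,\dots$ be a fixed sequence of rationals in which every finite word of rationals occurs infinitely often. We call the resulting strategy the *universal schedule*. It depends neither on the history nor on $(\mu,V)$, and its changes can be made as rare as we wish.

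Take any policy, and any sample path on which (4.1) holds. Let $\mu=\liminf g_T$ and $V=\limsup v_T$ on that path. Suppose that $V<V^*(\mu)$. Choose $\varepsilon>0$ with $V+3\varepsilon<V^*(\mu)$, and let $y_0=\max R+\sqrt{V+\varepsilon}$. Then the path is trapped below $y_0$ at all times, while the word of Lemma 6 occurs infinitely often. This is a contradiction. The same argument applies to the sequence $(Eg_T,EG_T)$. We arrive at the main result.

**Theorem 1.** Assume (U).

i) Against the universal schedule, every policy satisfies almost surely

$$\limsup v_T\ \ge\ V^*(\liminf g_T).$$

The same inequality holds with $Eg_T$ and $EG_T-(Eg_T)^2$ in place of $g_T$ and $v_T$.

ii) The following are equivalent.

- (a) Some policy secures $(\mu,V)$.
- (b) Some policy secures $(\mu,V)$ in expectation.
- (c) $V^*(\mu)\le V$.
- (d) There is one number $y\ge\mu$ such that, for every kernel, some randomized stationary policy has $Er\ge\mu$ and $E(r-y)^2\le V$ in the steady state.

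iii) For given $V$, some pair $(\mu,V)$ can be secured if and only if $\min_zF(z)\le V$. In that case the optimal mean $\max\{\mu:V^*(\mu)\le V\}$ exists, and the policy of Lemma 4 attains it.

*Proof:* Part i) was shown above. It gives (a)$\Rightarrow$(c) and (b)$\Rightarrow$(c), because $V^*$ is nondecreasing. Indeed, by Lemma 2, increasing $\mu$ cannot decrease $\Psi_\mu(y)$, and it shrinks the range of $y$. Lemma 4 gives the converse implications. Lemma 2 shows that (c) and (d) are equivalent.

For iii), note that $V^*\ge\min F$. Conversely, if $F(z)\le V$, the stationary policy of Lemma 1 for the cost $(r-z)^2$ secures $(\min R,V)$ in expectation. Finally, the set $\{(\mu,y):\mu\le y,\ \Psi_\mu(y)\le V\}$ is closed and $y$ is bounded on it. So it contains a point with largest $\mu$. ∎

For a single kernel, (d) says that some stationary policy has mean at least $\mu$ and variance at most $V$, and we recover the optimal value of [7]. In general, each policy in (d) may be taken to be a mixture of two pure policies, since $\phi_p$ is attained on an edge of the frequency polytope. The whole effect of a changing environment is that all kernels must share one pseudo mean.

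## 5. Mean constrained on both sides

The sufficiency of one pseudo mean depends on the mean constraint being one-sided. Let $\mu<\nu$ and consider the requirement

$$(5.1)\qquad \mu\le\liminf g_T\le\limsup g_T\le\nu,\qquad \limsup v_T\le V .$$

Write $\Psi^+=\Psi_\mu$. Its mirror image under a change of sign of the rewards is

$$\Psi^-(y)=(y-\nu)^2+\sup_{z\le y}\{F(z)-(z-\nu)^2\}.$$

The relevant condition is that there exist $y_1,y_2$ with

$$(5.2)\qquad \mu\le y_1\le y_2\le\nu,\qquad \Psi^+(y_1)\le V,\qquad \Psi^-(y_2)\le V .$$

Suppose first that (5.2) holds. Put

$$W^+=\{g\ge\mu,\ G-2y_1g+y_1^2\le V\},\qquad W^-=\{g\le\nu,\ G-2y_2g+y_2^2\le V\},$$

and $B=(W^+\cup W^-)\cap\{\mu\le g\le\nu\}$. By Lemma 4 and its mirror image, all supporting half-planes of $W^+$ and $W^-$ are enforceable.

Let $b=(g,G)\in B$ be nearest to some $x\notin B$. If $g\le(y_1+y_2)/2$ and $g<\nu$, then $b\in W^+$, and $B$ contains all points of $W^+$ near $b$. By convexity, $b$ is then the point of $W^+$ nearest to $x$. So the half-plane in Lemma 3 supports $W^+$. If $g\ge(y_1+y_2)/2$ and $g>\mu$, the same holds with $W^-$. Since $\mu<\nu$, one of these cases always applies. Lemma 3 therefore gives a policy that satisfies (5.1) almost surely.

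Suppose next that (5.2) has no solution. By lower semicontinuity and compactness, it has none with $V+3\varepsilon$ in place of $V$, for some $\varepsilon>0$. Consider the compact sets

$$Y^\pm=\{y\in[\mu,\nu]:\Psi^\pm(y)\le V+3\varepsilon\}.$$

Every point of $Y^-$ is smaller than every point of $Y^+$. By symmetry there are two cases.

1. If both sets are nonempty, choose $y_0$ strictly between them. Then Lemma 6 applies on $[\mu,y_0]$, and its mirror image applies on $[y_0,\nu]$.
2. If $Y^+$ is empty, choose $y_0=\nu$. Then Lemma 6 applies on $[\mu,y_0]$.

Nature repeats the following round. It first plays one phase with a witness for $y_0$. If then $g\le y_0$, it plays the word of Lemma 6. Otherwise it plays the mirror word in case 1, and ends the round in case 2.

Consider a path that satisfies (4.1) and (5.1). By Lemma 5(a), the first phase of each late round ends with $Q(y_0)\ge V+2\varepsilon$ and $|g-y_0|\ge\sqrt\varepsilon$. In case 2 this forces $g\le y_0$. In either case the path is trapped on one side of $y_0$ when the word for that side begins. This contradicts Lemma 6 or its mirror image. We have proved the following.

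**Theorem 2.** Assume (U) and $\mu<\nu$. If (5.2) has a solution, some policy satisfies (5.1) almost surely against every strategy. Otherwise nature has a strategy against which (5.1) fails almost surely for every policy.

Example 2 below shows that one cannot require $y_1=y_2$.

## 6. Computational complexity

In this section the uncertainty is given by lists, all data are rational, and (U) is promised. We consider the problem of deciding whether $(\mu,V)$ can be secured. Brenguier and Raskin [3] prove $\Sigma_2^p$-completeness for a question about Pareto sets of mean-payoff games whose dimension is part of the input. Here there is a single scalar reward.

**Lemma 7.** The problem belongs to $\Sigma_2^p$.

*Proof:* Let $Y_p=\{y\in\mathbb R:\phi_p(\mu,y)\le V\}$. Let $Y$ be the intersection of the $Y_p$ over the kernels formed from list members. If $y\in Y$ and $y<\mu$, then $\mu\in Y$. So, by Theorem 1 and Lemma 2, the answer is yes exactly when $Y\ne\emptyset$.

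Each $Y_p$ is a finite union of intervals $[g-\sqrt{V-v},\,g+\sqrt{V-v}]$. Here $g$ and $v\le V$ are the mean and variance at a vertex of the frequency polytope cut by $g\ge\mu$. If $Y$ is nonempty, its least element therefore has the form $\alpha-\sqrt\beta$, with rationals $\alpha,\beta$ of polynomial length. Guess such a number $y$.

The statement $y\notin Y$ is in NP. One guesses $p$, and either checks that the linear program for $\phi_p$ is infeasible, or guesses an optimal basis. Its optimality and the inequality $\phi_p>V$ are verified by exact arithmetic in $\mathbb Q(\sqrt\beta)$. ∎

A *program* will mean a straight-line program in one real variable $x$. Its inputs are functions $\alpha+\beta x$ with integer coefficients, and its operations are $+,-,\min,\max$.

**Lemma 8.** From a program computing $f$, one can construct in polynomial time an instance satisfying (U), and rationals $V_0$ and $\delta>0$, such that

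$$F(z)-z^2=V_0+\delta^2f(z/\delta).$$

The instance has $R=\{-1,0,1\}$, at most two actions per state, and at most two distributions per list.

*Proof:* By computing each intermediate function together with its negative, we remove all subtractions. By inserting copies, we arrange the nodes in levels $0,\dots,D$ so that the inputs are on level $0$, the output is on level $D$, and each operation takes its arguments from the level below. We include a node for the zero function on each level below $D$.

Let $A\ge1$ bound the absolute values of the input coefficients. Put $\kappa=2^{-D}/(D+1)$ and $\delta=\kappa/(8A)$. Each node becomes a state. Transitions from positive levels have reward $0$ and are defined as follows.

- A sum node moves to each of its two arguments with probability $1/2$.
- A minimum node has one action for each argument. This action moves to that argument or to the zero node of the level below, each with probability $1/2$.
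- A maximum node has one action, whose list consists of the same two distributions.

An input node $\alpha+\beta x$ moves to the output node. Its reward has the distribution on $\{-1,0,1\}$ with

$$Er=-\frac{\delta\beta}{2\kappa},\qquad Er^2=\frac12+\frac{\delta^2\alpha}{\kappa}.$$

This distribution exists because $|Er|\le1/16$ and $|Er^2-1/2|\le1/64$.

Consider the total cost $r^2-2zr$ up to the next arrival at the output node. By induction on $l$, its minimax value from a node of level $l$ computing $f'$ is

$$\frac12+2^{-l}\frac{\delta^2}{\kappa}f'(z/\delta).$$

The output node is reached from every state and is revisited every $D+1$ steps. Hence (U) holds, and the formula follows with $V_0=1/(2D+2)$. ∎

By Theorem 1, the pair $(0,V_0)$ can be secured in this instance if and only if

$$(6.1)\qquad \text{there is } u\ge0 \text{ such that } f(x)\le-u^2 \text{ for all } x\ge u .$$

Deciding a sentence $\exists\sigma\,\forall\tau\ \varphi(\sigma,\tau)$, where $\sigma,\tau\in\{\pm1\}^n$ and $\varphi$ is a Boolean formula, is $\Sigma_2^p$-complete (Stockmeyer [15]). We encode such a sentence in (6.1) by repeated folding of the line. This device is familiar from Telgarsky [16] and from Yarotsky's approximation of the square [20].

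**Lemma 9.** From $\varphi$ one can construct in polynomial time a program for which (6.1) is equivalent to $\exists\sigma\,\forall\tau\ \varphi(\sigma,\tau)$.

*Proof:* Put $\ell_j=2^{2n+1-j}$ and

$$w_0=x-3\ell_0,\qquad w_j=|w_{j-1}|-\ell_j\quad(1\le j\le2n+1).$$

Each $w_j$ is 1-Lipschitz in $x$. We need two facts.

*First fact.* The zeros of $w_n$ are $2^n$ points $u(\sigma)\in(2\ell_0,4\ell_0)$. At $x=u(\sigma)+\xi$ with $0\le\xi<\ell_n$ we have

$$(6.2)\qquad |w_n|=\xi,\qquad \sigma_jw_{j-1}\ge\ell_n-\xi\quad(1\le j\le n).$$

To see this, start from $w_n=0$ and solve backwards by $w_{j-1}=\sigma_j(\ell_j+w_j)$. Induction gives $\ell_n\le|w_j|\le\ell_j-\ell_n$ for $j<n$. None of these $w_j$ changes sign when $x$ moves by less than $\ell_n$, which gives (6.2).

*Second fact.* For each $\tau$ there is $\xi\in(0,\ell_n/2)$ such that $|w_n|=\xi$ implies $\tau_jw_{n+1+j}\ge1/2$ for $1\le j\le n$.

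To see this, start from $w_{2n+1}=\tau_n/2$ and solve backwards with the prescribed signs, taking $w_{n+1}$ negative. Induction gives $1/2\le|w_j|\le\ell_j-1/2$ for $n<j\le2n+1$. Take $\xi=\ell_{n+1}+w_{n+1}$.

Now write $\neg\varphi$ with negations only on the variables. Replace the literal $\sigma_j=\pm1$ by $\pm w_{j-1}$ and the literal $\tau_j=\pm1$ by $\pm w_{n+1+j}$. Replace conjunction by $\min$ and disjunction by $\max$, and call the result $\chi(x)$. If $\chi(x)>0$, then $\varphi$ is false at the signs of these $w$'s, however signs are assigned to zeros. If they all have absolute value at least $1/2$ and $\varphi$ is false at their signs, then $\chi(x)\ge1/2$.

Put $\Lambda=4\ell_0\ell_n$ and

$$f(x)=w_n^2-x^2+\min\{\Lambda,\max\{0,2\Lambda\chi(x)\}\}.$$

This function has a program of polynomial size. Indeed,

$$w_n^2-x^2=9\ell_0^2-6\ell_0x+\sum_{j=1}^n\big(\ell_j^2-2\ell_j|w_{j-1}|\big),$$

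and multiplication by a power of two is repeated addition. Note that every zero $u$ of $w_n$ satisfies $u\ell_n<\Lambda<2u\ell_n$.

Suppose that $\varphi(\sigma,\tau)$ holds for all $\tau$, and let $u=u(\sigma)$. From $|w_n|\le|x-u|$ we get

$$w_n^2-x^2\le-u^2-2u(x-u).$$

For $u\le x<u+\ell_n$, the last term of $f$ vanishes by (6.2). For $x\ge u+\ell_n$, it is at most $\Lambda<2u(x-u)$. Thus (6.1) holds.

Conversely, let $u$ satisfy (6.1). The inequality $f(u)\le-u^2$ forces $w_n(u)=0$, so $u=u(\sigma)$ for some $\sigma$. Suppose that $\varphi(\sigma,\tau)$ is false for some $\tau$, and take $\xi$ from the second fact. Then $\chi(u+\xi)\ge1/2$, and

$$f(u+\xi)=-u^2-2u\xi+\Lambda>-u^2-u\ell_n+\Lambda>-u^2 .$$

This contradicts (6.1). ∎

Lemmas 7–9 give the following.

**Theorem 3.** For rational instances that satisfy (U) and whose uncertainty is given by lists, deciding whether $(\mu,V)$ can be secured is $\Sigma_2^p$-complete. This remains so with $\mu=0$, rewards in $\{-1,0,1\}$, at most two actions per state and at most two distributions per list.

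For a fixed kernel, the two pure policies of [7] provide a short certificate of attainability that can be checked in polynomial time. In a changing environment no such certificates exist in general, unless $\mathrm{NP}=\Sigma_2^p$.

## 7. Two examples

Both examples have one state, so (U) holds.

**Example 1.** In each period a machine is either left idle, with reward $0$, or operated. Operation yields $1$ or $3$, with probabilities chosen freely by nature. Then

$$F(z)=\begin{cases}z^2,&z\le3/2,\\ (3-z)^2,&3/2\le z\le2,\\ (z-1)^2,&z\ge2.\end{cases}$$

For $0\le\mu\le1$, the function $F(z)-(z-\mu)^2$ is nondecreasing up to $z=3/2$ and nonincreasing afterwards. Formula (1.1) gives

$$V^*(\mu)=\min\{3\mu-\mu^2,\ 1\}.$$

No mean above $1$ can be secured. The optimal mean is therefore $(3-\sqrt{9-4V})/2$ for $0\le V<1$, and it jumps to $1$ at $V=1$.

Take $\mu=1/3$. Let $a\in[1,3]$ denote the mean yield of operation, so that its mean square is $4a-3$. Three situations can be compared.

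i) *The law is constant and known.* Operating with probability $1/(3a)$ gives variance $11/9-1/a$, and operating always gives $(a-1)(3-a)$. Use the first rule when $a\le18/7$ and the second otherwise. The variance is then at most $5/6$.

ii) *The law may change.* The least variance that can be secured is $8/9$. It cannot be reduced against the universal schedule, even though that schedule is known.

iii) *The law may change and the policy is stationary.* The probability $\alpha$ of operating must be at least $1/3$. If $\alpha\le2/3$, the law $a=3$ gives variance $9\alpha(1-\alpha)\ge2$. If $\alpha\ge2/3$, the law $a=2/\alpha$ gives variance $4-3\alpha\ge1$.

Thus neither nature nor the decision maker can be restricted to stationary behavior in Theorem 1.

**Example 2.** Action 1 yields $4$ with probability $q$ and $-2$ otherwise. Action 2 yields $-4$ with probability $q'$ and $2$ otherwise. Nature chooses $q,q'\in[0,1/2]$, and the mean must stay in $[-1,1]$.

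Action 2 has mean at least $-1$ and always gives $(r+1)^2=9$. By Lemma 2, $\Psi^+(-1)\le9$, and by symmetry $\Psi^-(1)\le9$. Theorem 2 shows that (5.1) can be met with $V=9$.

A single pseudo mean does not achieve this. Under the kernel $(q,q')=(1/2,0)$, the only stationary policy with mean at most $1$ uses action 1, so $\Psi^-(y)\ge9+(1-y)^2$. Symmetrically, $\Psi^+(y)\ge9+(1+y)^2$. Hence (5.2) with $y_1=y_2$ requires $V\ge10$.
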